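# Moments and Distribution of the True Error of the Regularized Maximum-Likelihood Classifier via Dirichlet Approximation of Uniformly Sampled Uncertainty Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized maximum-likelihood (RML) classifier supplements a small sample with an uncertainty class of feature distributions. Esfahani et al. approximated the first two moments of its true error for uniformly sampled ε-contamination and p-point classes, using a normal approximation with no finite-sample error bound. This paper approximates the moments of every order, and the whole distribution, by means of Dirichlet laws. For ε-contamination classes with $N$ members on $b$ states, the approximation error is $O(\sqrt r/(b\sqrt N))$ for the $r$th moment at fixed regularization parameters. It is $O(1/\sqrt{bN})$ in total variation, even under SURE tuning. The constants are absolute, and blockwise bounds hold for p-point classes. For ε-contamination with $b\ge3$, $N\ge2$ and $b^2N$ large, the first-moment and total-variation rates are attained in the worst case, while the worst-case first-moment error of the normal approximation has order $1/\sqrt N$. The gain is therefore of the order of the number of states.

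*Keywords:* discrete classification, uncertainty class, regularized maximum-likelihood, true error, Dirichlet approximation

## 1. Introduction

A discrete classifier for genomic data may have far more states than training points. Nine binary genes already give 512 states. Esfahani, Knight, Zollanvari, Yoon and Dougherty [1] addressed this difficulty by regularizing the likelihood toward a finite class of distributions consistent with prior knowledge. The true error of the resulting RML classifier depends on both the sample and the class, and its moments are needed to judge the rule and to tune it.

For the histogram rule, exact moments are available [2]. For the RML rule, the obstacle is the law of the class average, which is an $N$-fold convolution on a simplex. Theorems 1–3 of [1] replace this law by a normal one and obtain approximate first and second moments. The approximation is supported there by a large-class limit and by simulation, and it requires regularization parameters fixed in advance.

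We keep the random class models of [1] and replace the class average by a Dirichlet vector with the same mean and covariance. This gives finite-sample bounds for all moments and for the distribution of the true error. Under ε-contamination the bounds decrease with the number of states. The approximation thus becomes exact as $b\to\infty$ even for classes with two members, a regime in which we show that the normal formula retains an error bounded away from zero in the worst case.

The moment-matched Dirichlet law is due to Diaconis and Efron [3], who proposed it to approximate volumes of polytopes of tables with given margins. Jerdee, Kirkley and Newman [4] assessed it numerically and gave a discrete version. Barvinok and Hartigan [5] proved a different asymptotic formula for tables with smooth margins and dimensions of the same order. Our main technical contribution, Lemma 1, bounds the error of the Diaconis–Efron law for equal row sums, uniformly in both dimensions. We know of no earlier bound of this kind.

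The proof uses an integration-by-parts characterization of the Dirichlet law, as in Stein's method [6]. It also uses the projection method of Johnson and Barron [7], in the form developed by Johnson [8]. Multivariate forms of that method give recent bounds in the entropic central limit theorem [9, 10]. Those bounds concern a normal target, whose accuracy in the present problem is limited by Theorem 4(a). The new step here is an exact representation of the score relative to the Dirichlet law through a small second-order U-statistic.

Section 2 recalls the classifier and states the approximation lemma. Section 3 treats the true error, and Section 4 the regularization parameter. Section 5 gives matching lower bounds and the comparison with [1], and Section 6 concludes. The main proofs are in the appendices.

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. $\mathcal S_b$ is the simplex of probability vectors with $b$ entries, $e_k$ is the $k$th unit vector, and $\mathrm I_A$ is the indicator of $A$. The $L^q$ norm of a random variable is $\|\cdot\|_q$. For laws with densities $p$ and $q$,
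$$d_{TV}=\tfrac12\int|p-q|,\qquad d_H^2=\int(\sqrt p-\sqrt q)^2 .$$
Recall that $d_{TV}\le d_H$ and that $d_H^2$ is subadditive over independent components. A distance between random variables means the distance between their laws.

## 2. Regularized maximum-likelihood

Label $y\in\{0,1\}$ has prior probability $c_y$ and true feature distribution $\pi^y_{ac}$ on $\{1,\dots,b\}$. The stratified sample $S_n$ has $n_y\ge1$ points with label $y$, of which $u_k^y$ fall in state $k$, and $n=n_0+n_1$. The uncertainty class $\Pi^y$ has $N_y$ members, with average $\overline\pi^y$. For $\lambda_y\in[0,1]$, the RML estimate and classifier of [1] are
$$\hat\pi^y(k)=\frac{(1-\lambda_y)u_k^y+\lambda_y\overline\pi^y(k)}{(1-\lambda_y)n_y+\lambda_y},\qquad \psi(k)=\mathrm I_{\{\hat c_1\hat\pi^1(k)\ge\hat c_0\hat\pi^0(k)\}},\tag{1}$$
where $\hat c_y$ is either $c_y$ or $n_y/n$. The true error is
$$\epsilon_{\rm RML}=\sum_{k=1}^b\ell_k(\psi(k)),\qquad \ell_k(1)=c_0\pi^0_{ac}(k),\quad \ell_k(0)=c_1\pi^1_{ac}(k).\tag{2}$$

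As in [1], all class members are drawn independently of one another and of $S_n$, from one of the following models.

### 2.1. ε-contamination uncertainty class

Each member of $\Pi^y$ equals $(1-\varepsilon_y)\pi^y_{ac}+\varepsilon_yx$, with $x$ uniform on $\mathcal S_b$.

### 2.2. p-point uncertainty class

The states are partitioned into blocks $s_1^y,\dots,s_{m_y}^y$, whose true probabilities $\omega_p^y$ are known. On block $p$, each member equals $\omega_p^y$ times a uniform point of $\mathcal S_{|s_p^y|}$, independently over blocks.

### 2.3. Approximating the class average

Both models have the form
$$\overline\pi^y(k)=\beta^y(k)+\omega_p^y\,z_k^y,\qquad k\in s_p^y,\tag{3}$$
where the blocks of $z^y$ are independent averages of $N_y$ uniform vectors. For ε-contamination there is one block, with $\omega_1^y=\varepsilon_y$ and $\beta^y=(1-\varepsilon_y)\pi_{ac}^y$. For p-point classes, $\beta^y=0$.

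Let $P$ be the law of the average of $N$ independent uniform points of $\mathcal S_b$. Let $Q$ be the Dirichlet law on $\mathcal S_b$ with all parameters equal to
$$a=a(N,b)=N+\frac{N-1}{b}.\tag{4}$$
The covariance of a Dirichlet law with a given mean is inversely proportional to one plus its parameter sum. Since $ab+1=N(b+1)$, the laws $P$ and $Q$ have the same mean and covariance.

**Lemma 1** (Dirichlet Approximation of the Class Average). *For all $b\ge2$, $N\ge1$ and $A\subseteq\{1,\dots,b\}$, the marginals of $P$ and $Q$ on the coordinates in $A$ satisfy*
$$d_H^2(P_A,Q_A)\le\frac{C|A|}{b^2N}.\tag{5}$$

*Proof.* See Appendix A. □

Replace the blocks of $z^0$ and $z^1$ in (3) by independent symmetric Dirichlet vectors with parameters $a(N_y,|s_p^y|)$. A block with one state remains the constant 1. We call the result the *Dirichlet model* and mark its quantities with the subscript Dir.

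Using normal vectors with the same means and covariances instead defines $\epsilon_{\rm Nor}$. This is the substitution behind Theorems 1–3 of [1].

## 3. Moments for the true error

Fix $\lambda_0$ and $\lambda_1$, and put
$$g_y=\frac{\hat c_y(1-\lambda_y)}{(1-\lambda_y)n_y+\lambda_y},\qquad \alpha_y=\frac{\hat c_y\lambda_y}{(1-\lambda_y)n_y+\lambda_y}.$$
Let $d_y(k)$ be the size of the label-$y$ block containing $k$. In the Dirichlet model, $z_k^y$ has the law $\mathrm{Beta}(a,(d_y(k)-1)a)$ with $a=a(N_y,d_y(k))$. Conditioning on the binomial counts in (1) gives
$$\begin{aligned}\mathrm E(\epsilon_{\rm Dir})=c_1+\sum_{k=1}^b&\big(\ell_k(1)-\ell_k(0)\big)\sum_{l_0=0}^{n_0}\sum_{l_1=0}^{n_1}\Pr(u_k^0=l_0)\Pr(u_k^1=l_1)\\&\times\Pr\big(\alpha_1\overline\pi^1_{\rm Dir}(k)-\alpha_0\overline\pi^0_{\rm Dir}(k)\ge g_0l_0-g_1l_1\big).\end{aligned}\tag{6}$$
The last probability requires at most one integral of a beta distribution function. In general,
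$$\mathrm E(\epsilon_{\rm Dir}^r)=\sum_{k_1,\dots,k_r}\ \sum_{j\in\{0,1\}^r}\Big[\prod_{i=1}^r\ell_{k_i}(j_i)\Big]\Pr\big(\psi_{\rm Dir}(k_i)=j_i,\ i\le r\big).\tag{7}$$
Marginals of Dirichlet vectors are Dirichlet after the remaining coordinates are merged. Each probability in (7) is therefore a multinomial sum of Dirichlet integrals of dimension at most $2r$, whatever the class sizes.

**Theorem 1** (Moments of Every Order: ε-Contamination Class). *Let $\Pi^0,\Pi^1$ follow the model of Section 2.1, and let $N=\min(N_0,N_1)$. For all true distributions, sample sizes, contamination degrees and fixed regularization parameters, and every integer $r\ge1$,*
$$\big|\mathrm E(\epsilon_{\rm RML}^r)-\mathrm E(\epsilon_{\rm Dir}^r)\big|\le\frac{C\sqrt{\min(r,b)}}{b\sqrt N}.\tag{8}$$

*Proof.* See Appendix B. □

**Theorem 2** (Moments of Every Order: p-Point Class). *Let $\Pi^0,\Pi^1$ follow the model of Section 2.2, with arbitrary partitions, and put $q_k=c_0\pi_{ac}^0(k)+c_1\pi_{ac}^1(k)$. For fixed regularization parameters and every integer $r\ge1$,*
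$$\big|\mathrm E(\epsilon_{\rm RML}^r)-\mathrm E(\epsilon_{\rm Dir}^r)\big|\le C\Big(\sum_{y=0}^1\sum_{k=1}^b\frac{\min(1,rq_k)}{N_y\,d_y(k)^2}\Big)^{1/2}.\tag{9}$$
*If every block has at least $d$ states and $N=\min(N_0,N_1)$, the bound is at most $C\sqrt r/(d\sqrt N)$.*

*Proof.* See Appendix B. □

**Theorem 3** (Distribution of the True Error). *In either model, let $T$ be any measurable function of $(S_n,\overline\pi^0,\overline\pi^1)$, such as $\psi$ or $\epsilon_{\rm RML}$. Then*
$$d_{TV}(T,T_{\rm Dir})\le C\Big(\sum_{y=0}^1\frac1{N_y}\sum_{p=1}^{m_y}\frac1{|s_p^y|}\Big)^{1/2}.\tag{10}$$
*For ε-contamination classes the bound is at most $C/\sqrt{bN}$, where $N=\min(N_0,N_1)$.*

*Proof.* See Appendix B. □

Resubstitution and leave-one-out estimates are also functions of $(S_n,\overline\pi^0,\overline\pi^1)$. Thus (10) covers their joint distribution with the true error, and hence their mixed moments with it.

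## 4. The regularization parameter

### 4.1. Minimizing the expected true error

For given true distributions, [1] proposes choosing $\lambda=(\lambda_0,\lambda_1)$ by minimizing the approximate expected error. The Dirichlet formula gives this procedure a guarantee.

**Corollary 1** (Tuning by the Approximate Moment). *Let $\delta$ be the bound (8) or (9), according to the model, with $r=1$. If $\lambda^*$ minimizes (6) to within $\delta'$, then it minimizes $\mathrm E(\epsilon_{\rm RML})$ to within $\delta'+2\delta$.*

*Proof.* The two objective functions differ by at most $\delta$ at every $\lambda$. □

### 4.2. SURE tuning

**Corollary 2** (Data-Dependent Regularization). *In either model, let $\lambda$ be a measurable function of $(S_n,\overline\pi^0,\overline\pi^1)$, and use the same function in the Dirichlet model. Then the right side of (10) bounds both $d_{TV}(\epsilon_{\rm RML},\epsilon_{\rm Dir})$ and $\sup_{r\ge1}|\mathrm E(\epsilon_{\rm RML}^r)-\mathrm E(\epsilon_{\rm Dir}^r)|$.*

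*Proof.* Theorem 3 applies, and the true error lies in $[0,1]$. □

The SURE parameter of [1, Corollary 1] is of this form. The heuristic parameter based on the empirical variance of the class members is not, and it is not covered.

## 5. Performance assessment of the two approximations

We now determine the worst-case accuracy of both approximations. The symbol $\asymp$ means equality up to positive absolute constant factors.

**Theorem 4** (Worst-Case Accuracy: ε-Contamination Class). *There is an absolute constant $C_*$ with the following property. Let $b\ge3$, $N_0=N_1=N\ge2$ and $b^2N\ge C_*$. Fix $c_0=c_1=1/2$ and any $n_0=n_1$. In the model of Section 2.1, take suprema over the true distributions, $\varepsilon_y\in[0,1)$ and fixed $\lambda_y\in(0,1)$. Then*

*(a)* $\ \sup|\mathrm E(\epsilon_{\rm RML})-\mathrm E(\epsilon_{\rm Nor})|\asymp 1/\sqrt N$;

*(b)* $\ \sup|\mathrm E(\epsilon_{\rm RML})-\mathrm E(\epsilon_{\rm Dir})|\asymp 1/(b\sqrt N)$;

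*(c)* $\ \sup d_{TV}(\epsilon_{\rm RML},\epsilon_{\rm Dir})\asymp 1/\sqrt{bN}$.

*Proof.* See Appendix C. □

In this setting, $\mathrm E(\epsilon_{\rm Nor})$ is the expression in Theorem 1 of [1]. Formula (6) reduces its worst-case error by a factor of order $b$. For large $b$, the worst-case error of the Dirichlet model for the entire distribution is smaller than that of the normal model for the mean alone. For bounded $b$, the two approximations have the same order in $N$.

## 6. Conclusion

For uniformly sampled ε-contamination and p-point classes, one Dirichlet substitution approximates all moments and the distribution of the RML true error, with finite-sample bounds. Under the conditions of Theorem 4, its first-moment and total-variation rates are exact, and it improves on the normal formula by the order of the number of states.

We have not evaluated the absolute constants, and we do not claim that the dependence on $r$ or the p-point bounds are optimal. Like the theorems of [1], the results concern the two random models. Classes computed from specific biological pathways need a separate analysis.

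## Appendix A. Proof of Lemma 1

If $N=1$ then $P=Q$, so assume $N\ge2$. Let $x_1,\dots,x_N$ be independent and uniform on $\mathcal S_b$, with coordinates $x_{ik}$, and let $z$ be their average. Gradients and divergences are taken within the simplex, whose tangent space is $\mathcal T=\{v:\sum_lv_l=0\}$.

### Appendix A.1. Known results

We use the following three facts.

1. *Poincaré inequality for the simplex* (Barthe and Wolff [11]). For $x$ uniform on $\mathcal S_b$ and smooth $g$, $\ \mathrm{Var}\,g(x)\le Cb^{-2}\,\mathrm E|\nabla g(x)|^2$.

2. *Brascamp–Lieb inequality* [12]. Let a probability law have density $e^{-U}$ on an open convex set, with $U$ smooth and $\nabla^2U$ positive definite. Every locally Lipschitz, square-integrable $g$ satisfies $\mathrm{Var}\,g\le\mathrm E\langle(\nabla^2U)^{-1}\nabla g,\nabla g\rangle$.

3. *Prékopa's theorem* (see [12]). Linear images of log-concave laws are log-concave.

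We also use the Dirichlet integral: for uniform $x$ and exponents $t_l>-1$,
$$\mathrm E\prod_lx_l^{t_l}=\frac{\Gamma(b)\prod_l\Gamma(1+t_l)}{\Gamma(b+\sum_lt_l)}.\tag{A.1}$$

### Appendix A.2. Integration by parts

Let $D_k\varphi(v)$ be the derivative of $\varphi$ at $v$ in the direction $v_k(e_k-v)$. This vector field has divergence $1-bv_k$, and its $l$th component vanishes on the face $v_l=0$. Integration by parts shows that a Dirichlet vector $v$ of any dimension, with parameters $a_j\ge1$, satisfies
$$\mathrm E\,D_k\varphi(v)=\mathrm E\Big[\Big(v_k\sum_ja_j-a_k\Big)\varphi(v)\Big].\tag{A.2}$$

We derive the corresponding identity for $P$. For $x,x'$ in the open simplex, define
$$G=\sum_lx_lx_l',\qquad L=\sum_lx_lx_l'(x_l-x_l'),\qquad h_k=\frac{2x_kx_k'}G+\frac{(x_k-x_k')L}{G^2}.$$
The function $h_k$ is symmetric in $x$ and $x'$. Put
$$\kappa_k(x,x')=2(x_k+x_k')-\frac2b-h_k(x,x'),\qquad W_k=\frac1N\sum_{i<j}\kappa_k(x_i,x_j).$$
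Since $\sum_kh_k=2$, we have $\sum_kW_k=0$. We claim that, for smooth $\varphi$,
$$\mathrm E\,D_k\varphi(z)=\mathrm E\big[(abz_k-a-W_k)\varphi(z)\big].\tag{A.3}$$

First, the arithmetic–geometric mean inequality gives $G\ge b\prod_l(x_lx_l')^{1/b}$. For independent uniform $x,x'$ and integers $1\le q<b$, (A.1) then yields
$$\mathrm E\,G^{-q}\le b^{-q}\Big(\frac{\Gamma(b)\,\Gamma(1-q/b)^b}{\Gamma(b-q)}\Big)^2\le C_q\,b^q,\tag{A.4}$$
where $C_q$ depends only on $q$. In particular, $1/G$ is integrable for every $b\ge2$.

Let $m(x,x')$ be the probability vector with entries $x_lx_l'/G$, and set
$$\xi_i=x_{ik}(e_k-x_i)+\frac1N\sum_{j\ne i}(x_{ik}-x_{jk})\big(x_i-m(x_i,x_j)\big).$$
Each $\xi_i$ lies in $\mathcal T$, and its $l$th component vanishes when $x_{il}=0$. Because $m$ is symmetric, its contributions cancel in the sum over $i$:
$$\sum_i\xi_i=\sum_ix_{ik}(e_k-x_i)+\frac1N\sum_{i<j}(x_{ik}-x_{jk})(x_i-x_j)=Nz_k(e_k-z).$$
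Hence $D_k\varphi(z)=\sum_i\langle\xi_i,\nabla_{x_i}[\varphi(z)]\rangle$.

Next, $\operatorname{div}_xx=b-1$ and $\operatorname{div}_xm=1/G-\sum_lx_lx_l'^2/G^2$. Therefore
$$\operatorname{div}_x\big[(x_k-x_k')(x-m)\big]=x_k-m_k+(x_k-x_k')\Big(b-1-\frac1G+\frac{\sum_lx_lx_l'^2}{G^2}\Big).$$
Adding the same expression with $x$ and $x'$ exchanged gives $x_k+x_k'-h_k$. Using (4), we obtain
$$\sum_i\operatorname{div}_{x_i}\xi_i=N(1-bz_k)+(N-1)z_k-\frac1N\sum_{i<j}h_k(x_i,x_j)=W_k-(abz_k-a).$$

When the other vectors are fixed in the open simplex, $\xi_i$ is smooth in $x_i$ on the closed simplex and has zero normal component on its boundary. All divergence terms are integrable, by (A.4) and the bound $\sum_lx_lx_l'^2\le G$. The divergence theorem in each $x_i$, followed by Fubini's theorem, proves (A.3).

### Appendix A.3. Size of the kernel

For independent uniform $x,x'$, let $\tilde\kappa_k(x,x')=\mathrm E[\kappa_k(x,x')\mid x+x']$. We show that
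$$\|\tilde\kappa_k\|_2\le C/b.\tag{A.5}$$
By (A.1), $\|x_l\|_q\le C_q/b$, so only the term $h_k$ needs attention.

For $b\ge9$, we have $\|L\|_8\le Cb^{-2}$ by the triangle inequality. Hölder's inequality and (A.4) give
$$\|h_k\|_2\le2\|x_kx_k'\|_4\|G^{-1}\|_4+\|x_k-x_k'\|_8\|L\|_8\|G^{-2}\|_4\le C/b.$$

For $3\le b\le8$, the bound $|L|\le G$ gives $|h_k|\le2+1/G$. This is square integrable by (A.4), which suffices for these finitely many $b$.

For $b=2$, take $k=1$ by symmetry. Write $x=(u,1-u)$, $x'=(v,1-v)$, $t=u+v$ and $w=(u-v)/2$. Then $uv=t^2/4-w^2$, $G=1-t+2uv$ and $L=2w(t-1)$. At fixed $t$,
$$h_1=\frac{\partial}{\partial w}\,\frac{2w\,uv}{G}.$$
Given $t$, the variable $w$ is uniform on a symmetric interval. At its endpoints, $uv/G$ equals $0$ if $t<1$ and $1$ if $t>1$. Hence $\mathrm E[h_1\mid t]=2\,\mathrm I_{\{t>1\}}$, which completes the proof of (A.5).

### Appendix A.4. A projection inequality

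This step adapts [7, 8]. We work with a sum of three vectors because a single uniform vector has infinite Fisher information.

**Lemma 2.** *If $\phi(x_1)$ is square integrable and orthogonal to every affine function of $x_1$, then*
$$\Big\|\mathrm E\Big[\sum_{i=1}^N\phi(x_i)\,\Big|\,z\Big]\Big\|_2\le C\|\phi(x_1)\|_2.$$

*Proof.* For $N\le5$ this follows from Jensen's inequality. Let $N\ge6$ and $B=x_2+x_3+x_4$.

*Step 1: the score of $B$.* For $k\ne l$, let $F=\sum_{i=2}^4x_{ik}x_{il}$ and consider the fields
$$\zeta_i=\frac{x_{ik}x_{il}}F\,(e_k-e_l),\qquad i=2,3,4.$$
They sum to $e_k-e_l$ and have zero normal component on the boundary. Their total divergence is
$$J=\sum_{i=2}^4\frac{(x_{il}-x_{ik})(F-x_{ik}x_{il})}{F^2},\qquad\text{so}\qquad |J|\le\frac1F\sum_{i=2}^4(x_{ik}+x_{il}).$$
Since $F\ge3\prod_{i=2}^4(x_{ik}x_{il})^{1/3}$, (A.1) gives $\mathrm EJ^2\le Cb^{-2/3}b^{4/3}b^{4/3}=Cb^2$. Integrating by parts as in Appendix A.2, we find that for every polynomial $g$,
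$$\mathrm E\langle e_k-e_l,\nabla g(B)\rangle=-\mathrm E\big[g(B)\,\mathrm E(J\mid B)\big].$$

The vectors $e_k-e_l$ span $\mathcal T$, and polynomials are dense in $L^2$ of the law of $B$. There is therefore a unique square-integrable $\mathcal T$-valued function $\rho=\rho(B)$ with
$$\mathrm E\nabla g(B)=\mathrm E[g(B)\rho]\tag{A.6}$$
for all polynomials $g$. It satisfies $\mathrm E\rho=0$ and $\mathrm E\langle e_k-e_l,\rho\rangle^2\le Cb^2$. By uniqueness, its covariance is invariant under permutations of the coordinates, and so it is a multiple of the identity on $\mathcal T$. Thus
$$\mathrm E\langle v,\rho\rangle^2\le Cb^2|v|^2,\qquad v\in\mathcal T.\tag{A.7}$$

*Step 2: near-linearity of projections.* Let $g$ be a polynomial and $\Sigma=\sum_ix_i$. Define
$$g_1(x_1)=\mathrm E[g(\Sigma)\mid x_1],\qquad R=\mathrm E[g(\Sigma)\mid x_1,B]-g_1(x_1)-\mathrm E[g(\Sigma)\mid B]+\mathrm Eg(\Sigma).$$
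The first term of $R$ is a polynomial in $x_1+B$. With $v=\mathrm E\nabla g(\Sigma)$, (A.6) therefore gives
$$\mathrm E[R\rho\mid x_1]=\nabla g_1(x_1)-v.$$
By (A.7) and the Cauchy–Schwarz inequality, $|\nabla g_1(x_1)-v|^2\le Cb^2\,\mathrm E[R^2\mid x_1]$. The Poincaré inequality now yields
$$\mathrm{Var}\big(g_1(x_1)-\langle v,x_1\rangle\big)\le C\,\mathrm ER^2.$$

In the orthogonal Hoeffding decomposition of $g(\Sigma)$, let $\sigma_j^2$ be the variance of a component involving $j$ of the vectors. Then $\mathrm{Var}\,g(\Sigma)=\sum_{j\ge1}\binom Nj\sigma_j^2$. The variable $R$ is the sum of the components indexed by subsets of $\{1,2,3,4\}$ containing 1 and at least one other index. For $N\ge6$, both $\binom N3$ and $\binom N4$ are at least $\binom N2$, so
$$\mathrm ER^2=3\sigma_2^2+3\sigma_3^2+\sigma_4^2\le3\binom N2^{-1}\mathrm Eg(\Sigma)^2.$$

*Step 3: duality.* By the orthogonality assumption and Step 2,
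$$\Big|\mathrm E\Big[g(\Sigma)\sum_i\phi(x_i)\Big]\Big|=N\big|\mathrm{Cov}\big(\phi(x_1),\,g_1(x_1)-\langle v,x_1\rangle\big)\big|\le C\|\phi(x_1)\|_2\|g(\Sigma)\|_2.$$
Density of the polynomials completes the proof. □

### Appendix A.5. The relative score

Put $\tau_k=\mathrm E[W_k\mid z]$. We claim that
$$\|\tau_k\|_2\le C/b.\tag{A.8}$$

For each pair $i<j$, the average $z$ is a function of $x_i+x_j$ and the other vectors. Replacing $\kappa_k$ by $\tilde\kappa_k$ in $W_k$ therefore leaves $\tau_k$ unchanged. Write the Hoeffding decomposition
$$\tilde\kappa_k(x,x')=\theta+\phi(x)+\phi(x')+\chi(x,x'),$$
where $\phi$ has mean zero and $\chi$ has conditional mean zero given either argument. By (A.5), both $\phi$ and $\chi$ have $L^2$ norm at most $C/b$. Moreover,
$$\tau_k=\mathrm E\Big[\frac{N-1}2\,\theta+\frac{N-1}N\sum_i\phi(x_i)+\frac1N\sum_{i<j}\chi(x_i,x_j)\ \Big|\ z\Big].\tag{A.9}$$

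If $\varphi$ is affine, then $D_k\varphi(z)-(abz_k-a)\varphi(z)$ is a polynomial of degree at most two. Its mean under $Q$ is zero by (A.2). Its mean under $P$ is the same, because the first two moments agree. By (A.3), $\tau_k$ is orthogonal to every affine function of $z$.

Testing (A.9) against $1$ gives $\theta=0$. Testing it against $z_l$ gives $\mathrm E[\phi(x_1)x_{1l}]=0$ for all $l$. Lemma 2 thus bounds the contribution of the second term by $C/b$. The summands of the third term are orthogonal, so its norm is at most $\|\chi\|_2/\sqrt2$. This proves (A.8).

### Appendix A.6. Completion of the proof

Since $b-1$ coordinates determine the last, we may assume by symmetry that $A=\{1,\dots,r\}$ with $1\le r\le b-1$. Let
$$V=\Big(z_1,\dots,z_r,\sum_{k>r}z_k\Big).$$
Under $Q$, the vector $V$ is Dirichlet with parameters $a_1=\dots=a_r=a$ and $a_{r+1}=(b-r)a$. Under $P$, its density is log-concave with support $\mathcal S_{r+1}$. The ratio $f$ of the second density to the first is therefore positive and locally Lipschitz on the open simplex.

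Apply (A.3) to functions of $V$, summing over $k>r$ to obtain the identity for the last coordinate. This gives
$$\mathrm E_PD_j\varphi(V)=\mathrm E_P\big[(abV_j-a_j-\bar\tau_j)\varphi(V)\big],\qquad j\le r+1,$$
where $\bar\tau_j=\mathrm E[\tau_j\mid V]$ for $j\le r$ and $\bar\tau_{r+1}=-\sum_{j\le r}\bar\tau_j$. Now take $\varphi$ compactly supported in the open simplex and compare with (A.2) applied to $\varphi f$. We get $D_j\log f=\bar\tau_j$ almost everywhere.

The Dirichlet potential has Hessian form $\sum_j(a_j-1)w_j^2/V_j^2$ on tangent vectors $w$. For such $w$, we also have $\langle w,\nabla g\rangle=\sum_j(w_j/V_j)D_jg$. The Cauchy–Schwarz and Brascamp–Lieb inequalities then give
$$\mathrm{Var}_Q\,g\le\sum_j\frac{\mathrm E_Q(D_jg)^2}{a_j-1}.$$
Taking $g=\sqrt f$ and using $a_j\ge N$, we obtain
$$\mathrm{Var}_Q\sqrt f\le\frac1{4(N-1)}\sum_{j=1}^{r+1}\mathrm E_P\bar\tau_j^2\le\frac{r\,\mathrm E\tau_1^2+\mathrm E\big(\sum_{k\le r}\tau_k\big)^2}{4(N-1)}.$$

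The variables $\tau_1,\dots,\tau_b$ are exchangeable and sum to zero. Hence $\mathrm E\tau_1\tau_2=-\mathrm E\tau_1^2/(b-1)\le0$, and the last numerator is at most $2r\,\mathrm E\tau_1^2$. Finally,
$$d_H^2(P_A,Q_A)=2\big(1-\mathrm E_Q\sqrt f\big)\le2\,\mathrm{Var}_Q\sqrt f\le\frac{r\,\mathrm E\tau_1^2}{N-1},$$
and (A.8) proves (5). □

## Appendix B. Proof of Theorems 1, 2 and 3

For a set $A$ of states, let $\delta(A)$ be the total variation distance between the laws of
$$\big(S_n,(\overline\pi^0(k),\overline\pi^1(k))_{k\in A}\big)$$
in the original and Dirichlet models. The sample has the same law in both, and all blocks are independent of it and of one another. Apply Lemma 1 to each block with at least two states. Subadditivity of $d_H^2$ gives
$$\delta(A)^2\le C\sum_{k\in A}\sum_{y=0}^1\frac1{N_y\,d_y(k)^2}.\tag{B.1}$$
Taking $A=\{1,\dots,b\}$ proves Theorem 3.

For the moments, (2) gives
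$$\epsilon_{\rm RML}^r=\sum_{k_1,\dots,k_r}\prod_{i=1}^r\ell_{k_i}(\psi(k_i)).$$
Each product lies in $[0,\prod_iq_{k_i}]$, where $q_k=\ell_k(0)+\ell_k(1)$. For fixed $\lambda$, it depends on the classes only through the averages at $k_1,\dots,k_r$. Let $\mathcal A$ be the set of states seen in $r$ independent draws from the distribution $(q_k)$. Then
$$\big|\mathrm E(\epsilon_{\rm RML}^r)-\mathrm E(\epsilon_{\rm Dir}^r)\big|\le\mathrm E\,\delta(\mathcal A)\le\big(\mathrm E\,\delta(\mathcal A)^2\big)^{1/2}.$$
Since $\Pr(k\in\mathcal A)\le\min(1,rq_k)$, (B.1) gives (9) in both models. The bound $\sum_k\min(1,rq_k)\le\min(r,b)$ yields the last assertion of Theorem 2 and, with $d_y(k)=b$, Theorem 1. □

## Appendix C. Proof of Theorem 4

A log-concave variable with mean zero and variance one has eighth moment at most $C$ (Borell [13]). This applies to a standardized coordinate of a uniform vector, of $P$ and of $Q$.

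The upper bounds in (b) and (c) follow from Theorems 1 and 3. For (a), replace $z_k^0$ and $z_k^1$ by normal variables one at a time. Given the sample and the other variable, $\psi(k)$ is a threshold function of the variable being replaced. By the Berry–Esseen theorem, $\Pr(\psi(k)=1)$ changes by at most $C/\sqrt N$. Summing with the weights $|\ell_k(1)-\ell_k(0)|$, whose total is at most one, gives the upper bound.

For the lower bounds, put
$$\mu=\frac1b,\qquad\sigma^2=\frac{\mu(1-\mu)}{N(b+1)},\qquad\eta=\frac1{b\sqrt N},\qquad Z=\frac{z_1-\mu}\sigma.$$
Then $\sigma\le\eta$, and a large $C_*$ makes $\eta$ as small as needed. Under $P$, $Q$ and the matching normal law, Chebyshev's inequality gives
$$\Pr(z_k\ge1/2)\le36\eta^2.\tag{C.1}$$
Let $\Delta_{\rm Dir}(t)=P(z_1\ge t)-Q(z_1\ge t)$, and define $\Delta_{\rm Nor}$ with the normal law in place of $Q$. Write $[v]_M=\max(-M,\min(v,M))$. By the Cauchy–Schwarz inequality, any function $g$ of the coordinates in $A$ satisfies
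$$|\mathrm E_Pg-\mathrm E_Qg|\le d_H(P_A,Q_A)\Big(\sqrt{\mathrm E_Pg^2}+\sqrt{\mathrm E_Qg^2}\Big).\tag{C.2}$$

### Appendix C.1. A threshold for the normal law

A coordinate of a uniform vector has skewness
$$\gamma=\frac{2(b-2)\sqrt{b+1}}{(b+2)\sqrt{b-1}}\in[2/5,\,C].$$
Its standardized fourth moment is bounded. Taylor expansion therefore gives an absolute $u_0>0$ such that, for $0<u\le u_0$,
$$\log\mathrm E_Pe^{iuZ}=-\frac{u^2}2-\frac{i\gamma u^3}{6\sqrt N}+O\Big(\frac{u^4}N\Big),$$
with an absolute implied constant. After decreasing $u_0$, we have $\mathrm E_P\sin(uZ)\le-cu^3/\sqrt N$ on this range.

Fix a smooth probability density $w$ with compact support in $(0,u_0)$, and put $g(v)=\int w(u)\sin(uv)\,du$. Then $g$ is an odd Schwartz function and $\mathrm E_Pg(Z)\le-c/\sqrt N$. Its mean under the standard normal law is zero, so
$$\mathrm E_Pg(Z)=\int g'(v)\,\Delta_{\rm Nor}(\mu+\sigma v)\,dv.$$
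Hence some $t$ satisfies
$$|\Delta_{\rm Nor}(t)|\ge c/\sqrt N.\tag{C.3}$$
On $(-\infty,0]$ the function $\Delta_{\rm Nor}$ is nonnegative and increasing, so we may take $t\ge0$. By (C.1), $t\le1/2$ when $\eta$ is small.

### Appendix C.2. A threshold for the Dirichlet law

A beta variable with mean $\mu$ and parameter sum $\theta$ has third central moment $2\mu(1-\mu)(1-2\mu)/((\theta+1)(\theta+2))$. For $Q$ we take $\theta=ab$. For $P$ we take $\theta=b$ and divide by $N^2$. This gives
$$\mathrm E_QZ^3-\mathrm E_PZ^3=\frac{2(1-2\mu)(N-1)}{\sigma N(b+2)\,(N(b+1)+1)}\ge\frac\eta{12}.$$

Since $|Z^3-[Z]_M^3|\le Z^4/M$, Lemma 1 and (C.2) show that truncation changes this difference by at most $C\eta/M$. For a large absolute $M$, therefore,
$$\Big|\int_{-M}^M3v^2\,\Delta_{\rm Dir}(\mu+\sigma v)\,dv\Big|\ge\frac\eta{24}.$$
Some $t\le\mu+M\sigma$ then satisfies
$$|\Delta_{\rm Dir}(t)|\ge c\eta.\tag{C.4}$$
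Necessarily $t>0$. Also $t\le(1+M)/b$, and $t\le1/2$ when $\eta$ is small.

### Appendix C.3. The classification problem

For (a), take $t$ from (C.3) and $r=1$. For (b) and (c), take $t$ from (C.4) and $r=\min(b-1,\lfloor1/(2t)\rfloor)$, so that $r\ge cb$. In both cases $rt\le1/2$. Let $A=\{1,\dots,r\}$.

Let $\pi_{ac}^0$ put mass $t$ on each state of $A$ and mass $1-rt$ on state $b$. Let $\pi_{ac}^1$ be uniform on $A$. Consider the boundary values $\varepsilon_0=0$ and $\varepsilon_1=\lambda_0=\lambda_1=1$, for which
$$\psi(k)=\mathrm I_{\{z_k\ge\pi_{ac}^0(k)\}},\qquad z=z^1.$$
Ties have probability zero under all three laws. As $\varepsilon_1,\lambda_0,\lambda_1\uparrow1$, the classifier therefore agrees with this one with probability tending to one. Lower bounds at the boundary are thus lower bounds for the suprema in the theorem.

With $K=\sum_{k\in A}\mathrm I_{\{z_k\ge t\}}$, the true error (2) becomes
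$$\epsilon=\frac12+\frac{1-rt}2\Big(\psi(b)-\frac Kr\Big).\tag{C.5}$$
By (C.1), $\Pr(\psi(b)=1)\le36\eta^2$ under each law. The error in the first moment is therefore at least $|\Delta(t)|/4-18\eta^2$, where $\Delta$ is $\Delta_{\rm Nor}$ or $\Delta_{\rm Dir}$. For small $\eta$, (C.3) and (C.4) prove (a) and (b).

For (c), we use negative association [14]. Dirichlet vectors have this property, and it is preserved by sums of independent vectors and by increasing functions of separate coordinates. The indicators in $K$ are therefore negatively associated under both $P$ and $Q$. The moment generating function of $K$ is then at most the product of those of the indicators, so
$$\mathrm Ee^{v(K-\mathrm EK)}\le e^{rv^2/8}\qquad\text{for all real }v.$$

Put $U=(K-\mathrm E_QK)/\sqrt r$. By (C.4) and Lemma 1,
$$c\sqrt r\,\eta\le|\mathrm E_PU-\mathrm E_QU|=\sqrt r\,|\Delta_{\rm Dir}(t)|\le C.$$
Thus $U$ has fourth moment at most $C$ under both laws. Since $|U-[U]_{M'}|\le U^2/M'$, Lemma 1 and (C.2) show that truncation at $M'$ changes the difference of means by at most $C\sqrt r\,\eta/M'$.

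For a large absolute $M'$, the bounded variable $[U]_{M'}$ therefore has means differing by at least $c\sqrt r\,\eta$. The two laws of $K$ are consequently at total variation distance at least $c\sqrt r\,\eta$. On $\{\psi(b)=0\}$, (C.5) recovers $K$ as a fixed function of $\epsilon$. Hence
$$d_{TV}(\epsilon_{\rm RML},\epsilon_{\rm Dir})\ge c\sqrt r\,\eta-72\eta^2.$$
Since $r\ge cb$, this is at least $c/\sqrt{bN}$ for small $\eta$, which proves (c). □
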